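# Clustered Federated Learning with the Exact SCAD Penalty: O(ε⁻²) Rounds and Õ(ε⁻²) Server Passes in Real Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise fusion lets a federated system discover clusters of devices while it trains their models. However, the guarantee for the fusion method FPFC has an error floor caused by smoothing, and lowering that floor to ε raises its round bound to order ε⁻³. We propose a federated Newton method (FPFN) that returns an approximate KKT point of the original SCAD problem. Suppose that the losses are smooth, gradients are exact, and every device is active in each round with conditional probability at least $\hat p$. Then, for small ε, all three KKT residuals are at most ε after $O(\hat p^{-1}\varepsilon^{-2})$ expected rounds. In exact real arithmetic, the expected server work equals that of $\tilde O(\varepsilon^{-2})$ passes over the device pairs, whereas the best first-order bounds are of order $\varepsilon^{-5/2}$. No proximal oracle for the fusion term is needed. The order of the round bound in ε and $\hat p$ is optimal among zero-respecting methods.

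## Introduction

When devices hold heterogeneous data, clustered Federated Learning (FL) trains one model for each group of similar devices. FPFC (Yu et al. 2023; full version, Yu et al. 2022) finds the groups by applying the SCAD penalty (Fan and Li 2001) to all differences of local models. Its main theorem drives two KKT residuals to zero. But the bound on the remaining residual does not decrease with the number of rounds, and making it ε leads to order ε⁻³ rounds.

Two lines of work do better. Proximal methods (Latafat, Themelis, and Patrinos 2022; for a shared model, Tran-Dinh et al. 2021 and Dai, Pan, and Yan 2026) reach order ε⁻² rounds. But they call the proximal map of the whole regularizer. Here that is a sum-of-norms clustering problem with no closed form, and a general interior-point solver costs polynomially more than a pass over the pairs.

First-order methods use only such passes. Variable smoothing needs order ε⁻³ of them (Böhm and Wright 2021), and acceleration gives $\varepsilon^{-5/2}$ (Lin, Jin, and Jordan 2020, up to logarithms; Li et al. 2026). The exponent 5/2 is optimal for first-order methods on general nonconvex-concave saddle problems (Zhang, Xu, and So 2026). Known ε⁻² bounds for splitting methods need additional regularity (e.g., Si, Deng, and Huang 2026).

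In this paper, we obtain the exponent 2 for rounds and passes together, with no additional regularity. We rely on two facts. First, if the norm is smoothed with an exponential tail, a single Newton system yields either sufficient descent or exact subgradients of the unsmoothed penalty. Second, this system can be solved at the cost of polylogarithmically many passes, even when it is badly conditioned.

## Approach

A server coordinates $m\ge2$ devices, and device $i$ has a loss $f_i$ and a model $\omega_i\in\mathbb R^d$. For a pair $e=(i,j)$ with $i<j$, let $\chi_e\in\mathbb R^m$ be the difference of the $i$-th and $j$-th unit vectors, and let $(D\omega)_e=\omega_i-\omega_j$. Then $\|D\|^2=m$. The objective of Yu et al. (2023) is

$$F(\omega)=f(\omega)+\frac1m\sum_e g(\|(D\omega)_e\|),\qquad f(\omega)=\sum_{i=1}^m f_i(\omega_i),$$

where $g$ is SCAD with parameters $\lambda>0$ and $a>2$:

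$$g(t)=\lambda t-q(t),\qquad q(0)=0,\qquad q'(t)=\min\Big\{\lambda,\frac{(t-\lambda)_+}{a-1}\Big\}.$$

The function $Q(u)=q(\|u\|)$ is convex. Its gradient is $\frac1{a-1}$-Lipschitz and vanishes for $\|u\|\le\lambda$.

**Definition 1.** A triple $(\omega,\theta,v)$ is *$(\varepsilon,\delta)$-KKT* if $\|\nabla f(\omega)+\frac1mD^\top v\|\le\varepsilon$ and, for every pair $e$,

$$v_e\in\lambda\,\partial\|\theta_e\|-\nabla Q(\theta_e),\qquad \|(D\omega)_e-\theta_e\|\le\delta.$$

This controls the three residuals in the FPFC theorem. Extend $\theta$ and $v$ antisymmetrically to ordered pairs, and let

$$\mathcal L_0=f(\omega)+\frac1{2m}\sum_{i,j}\big[g(\|\theta_{ij}\|)+\langle v_{ij},\omega_i-\omega_j-\theta_{ij}\rangle\big],\qquad \mathcal G=\theta-\operatorname{prox}_{\mathcal L_0}(\theta).$$

The inclusion in Definition 1 says that $0\in\partial_\theta\mathcal L_0$, and the proximal problem is strongly convex. Each block of $\nabla_v\mathcal L_0$ has norm at most $\delta/(2m)$. Hence

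$$\|\nabla_\omega\mathcal L_0\|\le\varepsilon,\qquad\mathcal G=0,\qquad\|\nabla_v\mathcal L_0\|\le\delta/2.\tag{1}$$

Let $L_f$ be the smoothness constant of the losses (Assumption 1 below), and set

$$\bar L=L_f+\frac1{a-1},\quad \Lambda=\max\Big\{2,\ln\frac{16m\lambda}{\varepsilon}\Big\},\quad s=\min\Big\{\frac\delta\Lambda,\frac{\varepsilon}{4\bar L}\Big\},\quad\rho=\frac\varepsilon s.$$

Inside the algorithm we replace $\|u\|$ by $\Psi(u)=\psi(\|u\|)$, where $\psi(r)=r+s\exp(-r/s)$. Write $u=r\hat u$ with $r=\|u\|$ and $\|\hat u\|=1$, and put $\gamma(r)=\psi'(r)/r$ and $\gamma(0)=1/s$. The gradient and Hessian of $\Psi$ are

$$\nabla\Psi(u)=\psi'(r)\hat u,\qquad B(u)=\gamma(r)(I-\hat u\hat u^\top)+\psi''(r)\hat u\hat u^\top.$$

The server remembers the last point $z_i$ at which device $i$ reported a gradient. As in Mairal (2015) and Latafat, Themelis, and Patrinos (2022), it decreases an upper model built from these reports:

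$$\Phi(\omega;z)=f(z)+\langle\nabla f(z),\omega-z\rangle+\bar L\|\omega-z\|^2+\frac1m\sum_e(\lambda\Psi-Q)((D\omega)_e).$$

Algorithm 1 states the method. As in FPFC, an active device receives at most one vector in $\mathbb R^d$ and returns at most one.

**Algorithm 1: Fusion Penalized Federated Newton (FPFN)**

Initialize $\omega=z=\omega^0$. Run rounds until every device has reported $\nabla f_i(\omega_i^0)$.

1. **[Newton system]** Let $b=\nabla_\omega\Phi(\omega;z)$ and $H=\rho I+\frac\lambda m\sum_e\chi_e\chi_e^\top\otimes B((D\omega)_e)$. Use Lemma 3 to find $h$ with $\|Hh+b\|\le\varepsilon/12$. Set $\nu=(h^\top Hh/\rho)^{1/2}$.
2. **[Server update]** If $\nu>s/3$, set $\omega\leftarrow\omega+\frac{s}{6\nu}h$ and go to Step 1.
3. **[Output]** Let $R=\|\omega-z\|$. If $R\le\varepsilon/(12\bar L)$, apply Lemma 1(b) to $((D\omega)_e,(Dh)_e)$ to get $(\theta_e,y_e)$ for each $e$, set $v_e=\lambda y_e-\nabla Q(\theta_e)$, and return $(\omega,\theta,v)$.
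4. **[Communication phase]** Otherwise, keep $\omega$ fixed and run rounds until $\|\omega-z\|^2\le R^2/2$. In a round, each active device with $z_i\ne\omega_i$ receives $\omega_i$ and returns $\nabla f_i(\omega_i)$, and the server sets $z_i=\omega_i$. Then go to Step 1.

**Assumption 1.** Each $f_i$ is differentiable, and $\nabla f_i$ is $L_f$-Lipschitz with $L_f>0$.

**Assumption 2.** $F^*=\inf F>-\infty$.

**Assumption 3.** In every round, each device is active with probability at least $\hat p>0$, conditionally on the past.

The probabilities may vary over time, devices may be correlated, and the algorithm does not need to know $\hat p$.

We count server work in exact real arithmetic, with unit cost for elementary functions and for uniform and Gaussian samples. A *pass* means $m^2d$ operations, which is the order of the cost of updating every pair once.

**Theorem 1.** *Let Assumptions 1–3 hold, let $\varepsilon>0$ and $0<\delta\le\lambda$, and put $\Delta=F(\omega^0)-F^*+m\lambda\delta/4$. Algorithm 1 stops almost surely. Its output is always $(\varepsilon,\delta)$-KKT and so satisfies (1). The number $K$ of rounds satisfies*

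$$\mathbb E[K]\le\frac1{\hat p}\Big(\frac{1152\,\bar L\Delta}{\varepsilon^2}+2+\ln m\Big).$$

*Each device evaluates at most $1+576\bar L\Delta/\varepsilon^2$ gradients. The expected number of arithmetic operations at the server is*

$$\tilde O\Big(m^2d\,\Big[1+\frac{\bar L\Delta}{\varepsilon^2}+\frac{\Delta}{\varepsilon\delta}\Big]\Big).$$

*Here $\tilde O$ hides only an absolute constant and a fixed power of $\log\big(m+d+\frac\lambda\varepsilon+\frac{\bar L\Delta}{\varepsilon^2}+\frac{\Delta}{\varepsilon\delta}\big)$.*

In particular, for $\delta=\varepsilon\le\lambda$, all three residuals are at most ε after $\tilde O(1+(1+\bar L)\Delta/\varepsilon^2)$ expected passes.

For the lower bound, call a coordinate of $\mathbb R^d$ *known* if it is nonzero in a block of $\omega^0$ or in a gradient from a completed round. A method is *zero-respecting* if its output models use only known coordinates, and each gradient query uses only known coordinates and those found earlier by the same device. FPFC and FPFN are both of this type.

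**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $m\ge2$, $\lambda$, $a$, $L_f$ and $\Delta_0>0$. Let $\varepsilon^2\le cL_f\Delta_0$ and $\delta\le\varepsilon/L_f$. Suppose that device 1 is active with probability exactly $\hat p$, independently of the past. In each case below, there are a dimension $d$, losses satisfying Assumptions 1–2, and a point $\omega^0$ with $F(\omega^0)-F^*\le\Delta_0$, such that every zero-respecting method that returns an $(\varepsilon,\delta)$-KKT triple obeys the stated bound.*

*(a) With at most $T$ gradient evaluations per device and round, $\mathbb E[K]\ge cL_f\Delta_0/(T\hat p\varepsilon^2)$.*

*(b) With any number of local evaluations, $\mathbb E[K]\ge cL_f\Delta_0/(\hat p\varepsilon^2)$, provided that $L_f\Delta_0\le c\lambda^2\min\{L_f,1/m\}^2$.*

Both theorems are proved in the Appendix.

## Results and Conclusions

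**Comparison.** With smoothing parameter $\xi<\lambda$, the FPFC theorem bounds the root mean square of $\|\mathcal G\|$ by $m\lambda\xi/(\lambda+\xi)$. This is at most ε only if $\xi\le2\varepsilon/m$. That theorem then requires a penalty parameter above $m\lambda/\varepsilon$, so its constant $C_1$ is at least $12m\lambda/(\hat p\varepsilon)$. Theorem 1 replaces this constant by $O(\bar L/\hat p)$ and makes $\mathcal G$ exactly zero.

| Method | Rounds | Server work |
|---|---|---|
| FPFC | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ passes |
| Accelerated first-order methods | (centralized) | $\varepsilon^{-5/2}$ passes |
| Block proximal gradient | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ exact clustering subproblems |
| **FPFN** | $\varepsilon^{-2}$ | $\tilde O(\varepsilon^{-2})$ passes |

Table 1: Dependence of the guarantees on the accuracy.

If $L_f\ge1/(a-1)$, $\delta\le\varepsilon/L_f$ and ε is small, the round bound matches Theorem 2(a) with $T=1$ up to an absolute constant. In the range of Theorem 2(b), additional local steps cannot improve its order.

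**Limitations and conclusions.** Theorem 1 concerns a new algorithm and does not sharpen the analysis of the FPFC iterates. It uses exact gradients, and the server work is bounded in total, not per round. The linear solver uses conjugate gradients in exact arithmetic, so we make no claim about finite precision. Taking δ far below $\varepsilon/\bar L$ does not increase the round bound, but multiplies the work bound by about $\varepsilon/(\bar L\delta)$.

Within this model, the kink of the fusion penalty costs only logarithmic factors over the ε⁻² rate of smooth problems. Stochastic gradients and a numerically stable solver remain to be studied.

## Appendix: Proofs

### A single pair

Part (a) below is a Hessian stability estimate of the kind used by Bach (2010), Cohen et al. (2017) and Doikov (2023). Part (b) starts from a linearized dual variable, as primal-dual Newton methods do (Chan, Golub, and Mulet 1999). It shows that this variable is within a *quadratic* error of an exact subgradient, up to an exponentially small term.

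**Lemma 1.** *Let $u,h\in\mathbb R^d$ with $\|h\|\le s/2$, and put $\hat y=\nabla\Psi(u)+B(u)h$.*

*(a) $\Psi(u+h)\le\Psi(u)+\langle\nabla\Psi(u),h\rangle+h^\top B(u)h$.*

*(b) In $O(d)$ operations one can find $\theta$ and $y\in\partial\|\theta\|$ with*

$$\|y-\hat y\|\le\frac{h^\top B(u)h}{2s}+\frac32\exp(-\Lambda).$$

*If $\|u\|\le s\Lambda$, then $\theta=0$. Otherwise $\|\theta-u\|\le2\|h\|$.*

*Proof.* Write $h=\alpha\hat u+h_\perp$ with $h_\perp\perp\hat u$. We have

$$\psi''(r)=\frac1s\exp(-r/s),\qquad\gamma(r)=\frac1s\int_0^1\exp(-tr/s)\,dt.$$

Thus $0<\psi''\le\gamma\le1/s$, and both functions decrease. Each grows by a factor at most $\exp(1/2)<2$ when its argument decreases by at most $s/2$.

(a) Since $\psi'(0)=0$, the function $t\mapsto\psi(|t|)$ is $C^2$, with second derivative $\psi''(|t|)$. For $r_1=|r+\alpha|$, Taylor's theorem gives

$$\psi(r_1)\le\psi(r)+\psi'(r)\alpha+\psi''(r)\alpha^2.$$

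The function $t\mapsto\psi(\sqrt t)$ has derivative $\gamma(\sqrt t)/2$, so it is concave. Therefore

$$\Psi(u+h)=\psi\Big(\sqrt{r_1^2+\|h_\perp\|^2}\Big)\le\psi(r_1)+\tfrac12\gamma(r_1)\|h_\perp\|^2\le\psi(r_1)+\gamma(r)\|h_\perp\|^2.$$

The two displays prove (a).

(b) We have $\hat y=A\hat u+\gamma(r)h_\perp$, where $A=1-(1-\alpha/s)\exp(-r/s)\in[-\frac12,1]$. Hence

$$\|\hat y\|\le\sqrt{1+\gamma(r)\|h_\perp\|^2/s}\le1+\frac{h^\top B(u)h}{2s}.\tag{2}$$

If $r\le s\Lambda$, take $\theta=0$ and $y=\hat y/\max\{1,\|\hat y\|\}$. The claim follows from (2).

If $r>s\Lambda$, then $\|\hat y\|\ge A\ge1-\frac32\exp(-\Lambda)\ge\frac12$. Take $\theta=(r/A)\hat y$ and $y=\hat y/\|\hat y\|=\theta/\|\theta\|$. The error $\|y-\hat y\|=\big|\|\hat y\|-1\big|$ obeys the stated bound by (2) and this lower bound. Finally, $\theta-u=(\psi'(r)/A)h_\perp$ has norm at most $2\|h\|$. ∎

### Descent and certification

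**Lemma 2.** *Let Assumptions 1–2 hold and $0<\delta\le\lambda$. Algorithm 1 makes at most $72\Delta/(\varepsilon s)$ server updates and completes at most $576\bar L\Delta/\varepsilon^2$ communication phases. Throughout, $\Phi(\omega;z)\le F^*+\Delta$. Any output is $(\varepsilon,\delta)$-KKT.*

*Proof.* By Assumption 1,

$$f_i(z_i)+\langle\nabla f_i(z_i),\omega_i-z_i\rangle+\bar L\|\omega_i-z_i\|^2\ge f_i(\omega_i)+\frac{\bar L}2\|\omega_i-z_i\|^2.\tag{3}$$

Also $\|u\|\le\Psi(u)\le\|u\|+s$ and $s\le\delta/2$. So $\Phi\ge F^*$ everywhere, and initially $\Phi\le F(\omega^0)+m\lambda s/2\le F^*+\Delta$.

*Communication phases.* By (3), setting $z_i=\omega_i$ decreases $\Phi$ by at least $\frac{\bar L}2\|\omega_i-z_i\|^2$. A completed phase thus decreases $\Phi$ by at least $\bar LR^2/4\ge\varepsilon^2/(576\bar L)$.

*Server updates.* If $\|x\|\le s/3$, then $\|(Dx)_e\|\le\sqrt2\,s/3\le s/2$ for every $e$. Lemma 1(a), convexity of $Q$ and $\rho\ge\bar L$ give

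$$\Phi(\omega+x;z)\le\Phi(\omega;z)+\langle b,x\rangle+x^\top Hx.$$

Since $\|h\|\le\nu$, this applies to $x=\frac s{6\nu}h$. Moreover, $\langle b,h\rangle\le-\rho\nu^2+\varepsilon\nu/12$. Using $\nu>s/3$ and $\rho s=\varepsilon$, the change in $\Phi$ is at most

$$-\frac{\varepsilon\nu}6+\frac{\varepsilon s}{72}+\frac{\varepsilon s}{36}\le-\frac{\varepsilon s}{72}.$$

The total decrease is at most $\Delta$, which gives both counts.

*The output.* Put $u_e=(D\omega)_e$ and $h_e=(Dh)_e$. Now $\|h\|\le\nu\le s/3$, so Lemma 1(b) applies to every pair. It gives the required inclusion for $v_e$, as well as $\|u_e-\theta_e\|\le s\Lambda\le\delta$.

Let $\hat y_e=\nabla\Psi(u_e)+B(u_e)h_e$ and $E_e=\nabla Q(u_e)-\nabla Q(\theta_e)$. The definitions of $b$ and $H$ give

$$\nabla f(\omega)+\frac1mD^\top v=(Hh+b)-\rho h+\big[\nabla f(\omega)-\nabla f(z)-2\bar L(\omega-z)\big]+\frac\lambda mD^\top(y-\hat y)+\frac1mD^\top E.$$

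The first three terms have norms at most $\varepsilon/12$, $\varepsilon/3$ and $3\bar LR\le\varepsilon/4$.

For the fourth term, use $\|D^\top x\|\le\sqrt2\sum_e\|x_e\|$ and $\frac\lambda m\sum_eh_e^\top B(u_e)h_e\le\rho\nu^2$. Its norm is at most

$$\sqrt2\Big(\frac{\rho\nu^2}{2s}+\frac{3m\lambda}4\exp(-\Lambda)\Big)\le\sqrt2\Big(\frac1{18}+\frac3{64}\Big)\varepsilon\le\frac\varepsilon6.$$

For the fifth term, $E_e=0$ when $\|u_e\|\le s\Lambda$, because $s\Lambda\le\lambda$ and $\theta_e=0$. Otherwise $\|E_e\|\le2\|h_e\|/(a-1)$. Since $\|D\|^2=m$, this term has norm at most $2\bar L\|h\|\le\varepsilon/6$.

The five bounds sum to ε. ∎

### Solving the Newton system

The matrix $H$ has order $md$ and is not an ordinary graph Laplacian. However, each of its pair blocks is a multiple of the identity minus a rank-one matrix.

**Lemma 3.** *Let $\rho>0$ and $\kappa\ge1$. For each pair, let $B_e=\gamma_eI-c_e\hat u_e\hat u_e^\top$, where $\|\hat u_e\|=1$ and $0\le c_e\le\gamma_e\le\kappa\rho$. Put $H_e=\chi_e\chi_e^\top\otimes B_e$ and $H=\rho I+\sum_eH_e$. Given $b$ and $\eta\in(0,\frac12]$, a randomized algorithm returns $x$ with $\|Hx-b\|\le\eta\|b\|$, using $m^2d\cdot\operatorname{polylog}(md\kappa/\eta)$ operations in expectation.*

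The proof combines leverage sampling (Spielman and Srivastava 2011), a decreasing sequence of ridge terms (Kapralov et al. 2014), and the analysis of conjugate gradients with few outlying eigenvalues (Axelsson and Lindskog 1986; Spielman and Woo 2009). Write $\|x\|_M^2=x^\top Mx$. We use four known facts.

- **(F1)** Let $S$ be $\rho I_m$ plus a weighted graph Laplacian with $n$ edges. One can construct a symmetric operator $Z$ such that $\frac12S^{-1}\preceq Z\preceq2S^{-1}$ with probability at least $1-\beta$. The expected cost of constructing $Z$, and of applying it, is $(n+m)\operatorname{polylog}(m/\beta)$. This follows from Theorem 3.1 of Kyng and Sachdeva (2016), after joining an extra vertex to all others with weight ρ.
- **(F2)** For $M,Z\succ0$, $k$ steps of conjugate gradients on $M$ with preconditioner $Z$, started at zero, have relative $M$-norm error at most $\max_{\mu\in\operatorname{spec}(ZM)}|P(\mu)|$. This holds for every polynomial $P$ of degree at most $k$ with $P(0)=1$.
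- **(F3)** If $X_e$ are independent centered symmetric $n\times n$ matrices with $\|X_e\|\le r$ and $\|\sum_e\mathbb EX_e^2\|\le r$, then $\Pr(\|\sum_eX_e\|>\frac14)\le2n\exp(-c/r)$ for an absolute $c>0$ (Tropp 2012).
- **(F4)** The average of $n$ independent copies of a positive semidefinite quadratic form in a centered Gaussian vector lies between $\frac12$ and $\frac32$ times its mean, except with probability at most $2\exp(-cn)$ (Laurent and Massart 2000).

*Proof of Lemma 3.* Let $t_0=\lceil\log_2(2m\kappa)\rceil$ and $\beta=1/(C(t_0+1))$, where $C$ denotes a large absolute constant. In this proof $\tilde O$ hides powers of $\log(md\kappa/\eta)$. Each random event used in Steps 2 and 3 fails with probability at most β. Expected costs become fixed $\tilde O$ bounds by Markov's inequality, since $1/\beta=\tilde O(1)$.

*Step 1: Few eigenvalues are small.* Define

$$S=\rho I_m+\sum_e\gamma_e\chi_e\chi_e^\top,\qquad W=S\otimes I_d,\qquad\tau_e=\gamma_e\chi_e^\top S^{-1}\chi_e.$$

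Then $H\preceq W$, $H_e\preceq\tau_eW$ and $\sum_e\tau_e=\operatorname{tr}(I_m-\rho S^{-1})\le m$. The eigenvalues $\mu_j$ of $W^{-1}H$ lie in $(0,1]$, and

$$\sum_j(1-\mu_j)=\operatorname{tr}\big(W^{-1}(W-H)\big)=\sum_ec_e\chi_e^\top S^{-1}\chi_e\le m.\tag{4}$$

So at most $2m$ of these $md$ eigenvalues are below $\frac12$. The same holds after any nonnegative reweighting of the pairs.

*Step 2: Scores give a solver.* Call numbers $\ell_e\ge1/m$ *scores for $H$* if $H_e\preceq\ell_eH$ for all $e$ and $\sum_e\ell_e\le120m$.

Given scores, keep each pair independently with probability $\pi_e=\min\{1,C\ell_e\log(md/\beta)\}$, and multiply each kept block by $1/\pi_e$. Denote the resulting matrices by $\tilde H,\tilde S,\tilde W$. Only $\tilde O(m)$ pairs remain. Apply (F3) to $(\mathbf 1\{e\text{ kept}\}/\pi_e-1)H^{-1/2}H_eH^{-1/2}$ with $r=1/(C\log(md/\beta))$. This gives

$$\tfrac34H\preceq\tilde H\preceq\tfrac54H.\tag{5}$$

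Construct $Z$ for $\tilde S$ by (F1). Both $\tilde H$ and $Z\otimes I_d$ can be applied in $\tilde O(md)$ operations.

Since $\pi_e\ge1/m$, we have $\rho I\preceq\tilde H\preceq\tilde W\preceq2m^2\kappa\rho I$. The spectrum of $(Z\otimes I_d)\tilde H$ therefore lies in $[1/(4m^2\kappa),2]$. By Step 1 and the min-max principle, at most $2m$ of its eigenvalues $\tilde\mu_j$ are below $\frac14$. The polynomial

$$P(t)=(1-t/2)^k\prod_{\tilde\mu_j<1/4}(1-t/\tilde\mu_j)$$

vanishes at those eigenvalues, and $|P|\le(7/8)^k(8m^2\kappa)^{2m}$ on $[\frac14,2]$. By (F2), $O(m\log(m\kappa))$ iterations solve any system in $\tilde H$ to relative error $\frac18$. They cost $\tilde O(m^2d)$.

Now suppose that an approximate solution of a system in $H$ has error $x$. Compute its residual $Hx$ in $O(m^2d)$ operations, and correct the solution by the above approximation of $\tilde H^{-1}Hx$. By (5), the new error has $H$-norm at most

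$$\big(\tfrac13+\tfrac43\cdot\tfrac18\big)\|x\|_H=\tfrac12\|x\|_H.$$

Repeating this gives relative $H$-norm error $\eta'$, for any right-hand side, at cost $\tilde O(m^2d\log(2/\eta'))$.

*Step 3: A solver gives scores with sum at most $60m$.* Let $N=H^{-1}-W^{-1}$ and $\sigma_e=\|H_e^{1/2}NH^{1/2}\|_F^2$. By (4),

$$\sum_e\sigma_e\le\operatorname{tr}(HNHN)=\sum_j(1-\mu_j)^2\le m.$$

Every $x$ decomposes as $x=W^{-1}Hx+NHx$, and

$$\|W^{-1}Hx\|_{H_e}^2\le\tau_e\,x^\top HW^{-1}Hx\le\tau_e\|x\|_H^2,\qquad\|NHx\|_{H_e}^2\le\sigma_e\|x\|_H^2.$$

Hence

$$H_e\preceq2(\tau_e+\sigma_e)H,\qquad\sum_e(\tau_e+\sigma_e)\le2m.\tag{6}$$

To estimate these numbers, draw independent $\zeta\sim\mathcal N(0,H)$ and $\zeta'\sim\mathcal N(0,S)$. This costs $O(m^2d)$, by adding one Gaussian term for each pair and one for the ridge. The quadratic form

$$Y_e=\|N\zeta\|_{H_e}^2+\gamma_e(\chi_e^\top S^{-1}\zeta')^2$$

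has mean $\sigma_e+\tau_e$. Let $\bar Y_e$ be its average over $\lceil C\log(m/\beta)\rceil$ draws, shared by all pairs. By (F4) and a union bound, every $\bar Y_e$ is between $\frac12$ and $\frac32$ times its mean.

We compute $H^{-1}\zeta$ by Step 2. We compute $W^{-1}\zeta$ and $S^{-1}\zeta'$ by (F1) and (F2), using $d+1$ systems in $S$. The expected squared norms of these vectors, in the $H$-, $W$- and $S$-norms respectively, are at most $md$. By Markov's inequality, relative accuracy $1/\operatorname{poly}(md/\beta)$ therefore makes every error at most $1/(3\sqrt m)$ in the corresponding norm. The total cost is $\tilde O(m^2d)$.

Because $H_e\preceq H\preceq W$ and $\gamma_e\chi_e\chi_e^\top\preceq S$, these errors change each $\sqrt{Y_e}$ by at most $1/\sqrt m$. The computed averages $\hat Y_e$ thus satisfy

$$\bar Y_e\le2\hat Y_e+2/m,\qquad\hat Y_e\le2\bar Y_e+2/m.$$

Set $\ell_e=8(\hat Y_e+1/m)$. Then $\ell_e\ge4\bar Y_e\ge2(\tau_e+\sigma_e)$ and $\sum_e\ell_e\le8(6m+3m/2)=60m$. By (6), these are scores.

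*Step 4: Initial scores.* Let $H^{(t)}=2^t\rho I+\sum_eH_e$. Steps 1–3 apply to each of these matrices. Since $\|H_e\|\le2\kappa\rho$, the numbers $\ell_e=1/m$ are scores for $H^{(t_0)}$.

Given scores for $H^{(t)}$, Steps 2 and 3 produce scores for it with sum at most $60m$. Since $H^{(t)}\preceq2H^{(t-1)}$, doubling them gives scores for $H^{(t-1)}$. We continue down to $H^{(0)}=H$.

Finally, apply Step 2 to $b$ with $\eta'=\eta/\sqrt{1+m\kappa}$. The condition number of $H$ is at most $1+m\kappa$, so the result satisfies $\|Hx-b\|\le\eta\|b\|$.

This attempt uses $O(t_0+1)$ random events. With probability at least $\frac12$, it therefore succeeds within a fixed budget of $\tilde O(m^2d)$ operations. We restart whenever the computation breaks down, exceeds the budget, or fails the final residual test. The expected number of attempts is at most two, and the returned vector always passes the test. ∎

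### Proof of Theorem 1

Lemma 2 shows that any output is $(\varepsilon,\delta)$-KKT.

*Rounds.* Initialization lasts more than $t$ rounds with probability at most $\min\{1,m(1-\hat p)^t\}$. Its expected length is thus at most $(2+\ln m)/\hat p$.

During a communication phase, each round multiplies $\|\omega-z\|^2$ by at most $1-\hat p$ in conditional expectation. By Markov's inequality, given the history at its start, the phase lasts more than $t$ rounds with probability at most $2(1-\hat p)^t$. It therefore ends almost surely, and its conditional expected length is at most $2/\hat p$.

There are at most $576\bar L\Delta/\varepsilon^2$ phases by Lemma 2, which gives the bound on $\mathbb E[K]$. A device reports at most once per phase, which gives the gradient count.

*Server work.* By Lemma 2, the number of executions of Step 1 is at most

$$1+\frac{72\Delta}{\varepsilon s}+\frac{576\bar L\Delta}{\varepsilon^2}=O\Big(1+\frac{\bar L\Delta}{\varepsilon^2}+\frac{\Lambda\Delta}{\varepsilon\delta}\Big).$$

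Since $0<\psi''\le\gamma\le1/s$ and $\rho s=\varepsilon$, Lemma 3 applies with $\kappa=\max\{1,\lambda/(m\varepsilon)\}$. We use the right-hand side $-b$ and $\eta=\min\{\frac12,\varepsilon/(12\|b\|)\}$, or take $h=0$ if $b=0$.

To bound $\|b\|$, note that $B(u)\preceq I/s$ implies, for all $x$,

$$F^*\le\Phi(\omega+x;z)\le F^*+\Delta+\langle b,x\rangle+\Big(\bar L+\frac\lambda{2s}\Big)\|x\|^2.$$

Minimizing over $x$ gives $\|b\|^2\le(4\bar L+2\lambda/s)\Delta$. So $\log(1/\eta)$ is within the logarithm allowed in the theorem, and each solve costs $\tilde O(m^2d)$ in expectation.

Forming $b$, ν and the output costs $O(m^2d)$ each. Processing the reports of a phase costs $O(md)$. Summing these costs proves the work bound and almost sure termination. ∎

### Proof of Theorem 2

We use the hard function of Carmon et al. (2020, Lemmas 1–3), and split it between two devices as in Arjevani and Shamir (2015). That function is a sum of smooth links $\phi_1(x_1)$ and $\phi_k(x_{k-1},x_k)$, $2\le k\le n$, with three properties:

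- The value, gradient and Hessian of each link are bounded by an absolute constant $C_0\ge1$.
- For $k\ge2$, $\phi_k=0$ whenever $|x_{k-1}|\le\frac12$.
- If $x_n=0$, then some $j\le n$ has $|x_j|<1$ and $|\partial_j\sum_k\phi_k(x)|>1$.

*Construction.* Put

$$\ell=\frac{L_f}{2C_0+2},\qquad\sigma=\frac{3\varepsilon}\ell,\qquad n=\Big\lfloor\frac{\ell\Delta_0}{18C_0\varepsilon^2}\Big\rfloor,\qquad d=n+1.$$

For small $c$ we have $n\ge2$. In case (a), let $\mathcal I=\{1\}$, and let device 1 own all links. In case (b), let $\mathcal I=\{1,2\}$, and let devices 1 and 2 own the odd and even links respectively. For $i\in\mathcal I$, set $\omega_i^0=0$ and

$$f_i(x)=\ell\sigma^2\Big[\sum_{k\text{ owned by }i}\phi_k(x/\sigma)+\frac12\sum_{j=1}^{d}(|x_j|/\sigma-1)_+^2\Big].$$

For $i\notin\mathcal I$, set $\omega_i^0=(0,\dots,0,\Gamma)$ and $f_i(x)=\frac\ell2\|x-\omega_i^0\|^2$, with Γ large.

Links of equal parity use disjoint coordinates, so all losses are $L_f$-smooth. For the same reason, each $i\in\mathcal I$ satisfies

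$$\|\nabla f_i(x)-\ell x\|\le G:=L_f\sigma\sqrt n,\qquad\text{where }3\varepsilon\le G\le\sqrt{2L_f\Delta_0}.\tag{7}$$

The links can lower the objective by at most $2C_0n\ell\sigma^2\le\Delta_0$. The penalty can fall below its initial value only if a device in $\mathcal I$ comes within $a\lambda$ of a device outside it. For large Γ, the quadratic terms then exceed the whole initial penalty. Hence $F(\omega^0)-F^*\le\Delta_0$.

*A KKT triple reaches coordinate $n$.* In such a triple $\|v_e\|\le\lambda$ for all $e$, so $\|\nabla f_i(\omega_i)\|\le\lambda+\varepsilon$. Each $\omega_i$ is therefore within $(G+\lambda+\varepsilon)/\ell$ of $\omega_i^0$. For large Γ, every pair joining $\mathcal I$ to its complement then has $\|\theta_e\|>a\lambda$ and $v_e=0$. In case (a), this gives $\|\nabla f_1(\omega_1)\|\le\varepsilon<\ell\sigma$.

In case (b), subtract the stationarity equations of devices 1 and 2. By (7),

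$$\|\ell\theta_{12}+2v_{12}/m\|\le2G+\sqrt2\,\varepsilon+\ell\delta\le3G.$$

If $\theta_{12}\ne0$, the left side equals $\ell\|\theta_{12}\|+2g'(\|\theta_{12}\|)/m$, which is at least $\lambda\min\{\ell,2/m\}$. For small $c$, this contradicts (7) and the hypothesis of (b). So $\theta_{12}=0$ and $\|\omega_1-\omega_2\|\le\delta$. Adding the two equations now gives

$$\|\nabla(f_1+f_2)(\omega_1)\|\le\sqrt2\,\varepsilon+L_f\delta<\ell\sigma.$$

The added quadratic terms have zero $j$-th partial derivative when $|x_j|<\sigma$. In both cases, the third property of the links therefore forces coordinate $n$ of $\omega_1$ to be nonzero.

*Counting rounds.* At a point supported on $\{1,\dots,k\}\cup\{d\}$ with $k<n$, a gradient can reveal no new coordinate beyond $k+1$. Only the owner of $\phi_{k+1}$ can reveal that coordinate. So device 1 must be active in at least $n/T$ rounds in case (a).

In case (b), the chain advances by at most one coordinate per round, and every odd coordinate needs device 1. So device 1 must be active in at least $n/2$ rounds.

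By Wald's identity, the expected number of rounds in which device 1 is active is $\hat p\,\mathbb E[K]$. Since $n$ is at least an absolute constant times $L_f\Delta_0/\varepsilon^2$, both bounds follow. ∎
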